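# Computational Speed of Neural Networks: A Subquadratic Simulation for Arbitrary Real Weights

Claude

*Autonomous unpublished manuscript*

**Abstract—** Simulating $T$ steps of an analog recurrent neural network directly takes time quadratic in $T$. We show that, for the saturated-linear activation, no network needs that much, whatever its real weights. A deterministic random access machine that reads $O(T)$ digits of the weights simulates $T$ steps in time $O(T^{2-\delta})$. The saving $\delta>0$ is controlled by a metric entropy of the connection weights, and is $\Omega(1/(K+1))$ when they have transcendence degree $K$. No Diophantine or genericity condition is assumed. In the other direction, weights of high joint Kolmogorov complexity always allow a nearly quadratic speed-up over exhaustive counting. If counting the solutions of Boolean formulas requires essentially exhaustive search, even with advice, then the order $1/K$ is optimal and linear-time networks form an infinite hierarchy.

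**Index Terms—** Analog computation, Kolmogorov complexity, metric entropy, neural networks.

## I. INTRODUCTION

We study analog recurrent neural networks: fixed finite sets of neurons that repeatedly apply a saturated-linear function to real linear combinations of their states. Siegelmann and Sontag showed that in polynomial time these networks accept the class P if their weights are rational [20], and P/poly if their weights are real [19]. Balcázar, Gavaldà, and Siegelmann [2] traced the difference to the information stored in the weights, and obtained a hierarchy from their Kolmogorov complexity. They also showed that all the weights can be mixed into one real number, which serves only as a read-only tape.

These equivalences hold up to a polynomial. They leave open what a real weight does besides storing information. A network multiplies by its weights in unit time, at unlimited precision, and a digital machine that has been given the same digits must still pay for the arithmetic. The known limit on this advantage comes from the fact that $O(T)$ bits of precision suffice for $T$ steps [19]. With fast multiplication this gives a simulation in time $\tilde O(T^2)$; the recent treatment [7] states $O(T^3)$ for Turing machines. We know of no published subquadratic bound for general real weights.

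We prove that **every network can be simulated in time $O(T^{2-\delta})$ for some $\delta>0$** on a random access machine that reads the digits of its weights. If the weights between neurons have transcendence degree $K$, then $\delta=\Omega(1/(K+1))$, regardless of the number of neurons and of the biases.

The difficulty lies in near-ties. The linear piece that a neuron uses may depend on a very deep digit of the state. For special piecewise linear iterations over the integers, such as Euclid's algorithm [18] and curve shortening on surfaces [4], divide-and-conquer methods find many branches from a few digits. With arbitrary real weights, even a short run can produce nonzero quantities of many widely separated magnitudes. Such weights cannot be set aside as exceptional. The numbers that encode sparse advice are of this kind, and a lower bound for a class of networks must cover every choice of weights.

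Our algorithm therefore decides the branches in order of depth rather than in order of time. It summarizes all the undecided branches in a block of steps by a constant number of them. This combines several known ideas: fixing decisions permanently in a contracting system, as in the analysis of policy iteration [23]; recursion on digit positions, as in on-line multiplication [9]; the decomposition of Frank and Tardos [10]; and batched evaluation by matrix multiplication [6], [8].

We also show that Kolmogorov complexity can be converted into speed. Suppose that the first $r$ digits of a tuple of weights jointly contain at least $\rho r$ bits of information for all large $r$, where $\rho>k-1$. Then a network with these weights and one further real bias counts the solutions of an $n$-variable formula in time about $2^{n/2+n/(2k+2)}$.

Both results are unconditional. Under a hypothesis on the hardness of counting, stated in Section II, they give an infinite hierarchy of linear-time networks. Under the same hypothesis, no fixed number of neurons is universal with almost linear slowdown.

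### A. Organization of the Paper

Sections II and III fix the digital and the analog models. Section IV introduces two measures of information for tuples of reals. Section V proves the main theorem, the subquadratic simulation. Section VI proves the speed-up, and Section VII derives the hierarchy.

## II. PRELIMINARIES: COMPLEXITY THEORY

A *machine* is a deterministic random access machine with logarithmic cost. It may have finitely many sequential, read-only *reference tapes*, each holding a fixed infinite binary sequence.

The notation $\tilde O$ hides polylogarithmic factors, and "poly" denotes a polynomial of absolutely bounded degree. Constant factors may depend on the network. We write $\log n$ for $\max(1,\lceil\log_2 n\rceil)$, and $\|\cdot\|$ for the maximum norm and its induced matrix norm.

*Theorem 2.1 ([12]):* Given $u\in\mathbb Q^n$ and an integer $\beta\ge1$, one can find an integer $1\le q\le 2^{n^2+n\beta}$ and $p\in\mathbb Z^n$ with $\|qu-p\|\le2^{-\beta}$. The time is polynomial in $\beta$ and the length of $u$.

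*Theorem 2.2 ([8]):* Fix $\varepsilon>0$. If $m'\le m^{0.17}$, an $m\times m'$ matrix and an $m'\times m$ matrix of $b$-bit integers can be multiplied in time $\tilde O(m^{2+\varepsilon}b)$.

This bit bound comes from recursing on a fixed rational bilinear algorithm, which lengthens the numbers by $O(\log m)$ bits.

The next lemma is due to Frank and Tardos [10]. We include the proof because we need the time to be almost linear in $N$.

*Lemma 2.3:* Let $v\in\mathbb Q^n$ have dyadic entries of $O(N)$ bits, and let $\beta\ge1$. In time $\tilde O(N)\,\mathrm{poly}(n,\beta)$ one can write
$$v=\lambda_1p_1+\dots+\lambda_rp_r,\qquad r\le n,$$
with rationals $\lambda_1>\dots>\lambda_r>0$ and integer vectors $p_i$ of $\mathrm{poly}(n,\beta)$ bits, so that the following hold.

1. The tails $v_i=\sum_{l\ge i}\lambda_lp_l$ satisfy $\|v_{i+1}\|\le2^{-\beta}\lambda_i$ and $\|v_i\|\le2^{\mathrm{poly}(n,\beta)}\lambda_i$.
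2. For some coordinates $j_1,\dots,j_r$, the matrix $(p_i(j_l))$ is triangular with nonzero diagonal.
3. If $b\in\mathbb Z^n$ has $\|b\|_1\le2^{\beta-1}$, and $i$ is the first index with $b\cdot p_i\ne0$, then $|b\cdot v-\lambda_i\,b\cdot p_i|\le\lambda_i/2$.

*Proof:* Put $v_1=v$. While $v_i\neq0$, let $u=v_i/\|v_i\|$. Apply Theorem 2.1, with $\beta+1$, to $u$ rounded to $O(n^2+n\beta)$ bits. This gives $q$ and $p_i$ with $\|qu-p_i\|\le2^{-\beta}$. Put $\lambda_i=\|v_i\|/q$ and $v_{i+1}=v_i-\lambda_ip_i$.

Wherever $u$ is $0$ or $\pm1$, the vector $qu-p_i$ has an integer entry of absolute value below $1$, hence zero. Thus $p_i$ and $v_{i+1}$ vanish wherever $v_i$ does. Also, $v_{i+1}$ vanishes at a largest coordinate $j_i$ of $v_i$, where $p_i$ equals $\pm q$. This proves 1) and 2), and 3) follows from 1). Each round multiplies the common denominator by $q$, which gives the time bound. ∎

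Let COUNT be the set of pairs $(\varphi,\theta)$ such that the Boolean formula $\varphi$ has at least $\theta$ satisfying assignments. Write $n$ for the number of variables and $s\ge n$ for the length of the pair. The following assumption is used only in Section VII.

*Formula Hypothesis:* For no $\varepsilon>0$ does a machine with reference tapes decide COUNT in time $2^{(1-\varepsilon)n}s^{O(1)}$.

This is a nonuniform counting variant of hypotheses studied in [1]. Subexponential algorithms have recently been given for CNF formulas of bounded width, refuting the exponential time hypothesis (see [15], [17]). We know of no algorithm that refutes the hypothesis above, which concerns unrestricted formulas.

## III. PRELIMINARIES: ANALOG NETWORKS

A network has finitely many neurons $x_i$, initially zero, and binary input lines $u_j$. It evolves by
$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}x_j(t)+\sum_j b_{ij}u_j(t)+c_i\Big),\qquad \sigma(z)=\min(1,\max(0,z)).$$
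All coefficients are real. We call the $a_{ij}$ the *connection weights*. The network is *over* $w=(w_1,\dots,w_h)$ if its connection weights lie in $\{0,\pm1,\pm w_1,\dots,\pm w_h\}$. Its *degree* is the transcendence degree of the field they generate over $\mathbb Q$. Neither notion restricts the $b_{ij}$ or the $c_i$.

A machine *simulates* the network if, given $u(0),\dots,u(T-1)$, it outputs $x(T)$ with error at most $2^{-T}$. Its reference tapes hold the binary expansions of the coefficients.

Languages are accepted as in [19], [20]. The input arrives on a data line and a validation line. Two output neurons are zero except at one step, at which one signals termination and the other gives the answer. Two extra neurons, with weights $0$ and $1$, can retain these outputs. By trying $T=1,2,4,\dots$, a simulation of the enlarged network in time $O(T^\alpha)$ turns acceptance in time $t$ into acceptance by a machine in time $O(t^\alpha)$.

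Write $z^+=\max(z,0)$, coordinatewise for vectors.

*Lemma 3.1:* For every network over $w$ there is a dimension $d$ with the following property. For every $\eta>0$ there are an integer $\kappa\geq 0$ and a system
$$z_t=W_tx_{t-1},\qquad x_t=z_t^+,\qquad \|x_0\|\le1,\quad\|W_t\|\le\eta,\tag{1}$$
in $\mathbb R^d$ such that each neuron value at time $t$ is $2^{\kappa(t+1)}$ times a difference of two coordinates of $x_t$. The matrix $2^\kappa W_t$ depends only on $u(t-1)$ and has entries in $\{0,\pm1,\pm w_j\}$.

*Proof:* Use $\sigma(z)=z^+-(z-1)^+$ to replace each neuron by two coordinates. Add constant coordinates holding $1$ and the positive and negative parts of all $b_{ij}$ and $c_i$. The resulting system is positively homogeneous. Multiply its matrices and its initial state by $2^{-\kappa}$. ∎

*Lemma 3.2:* Consider a multitape Turing machine with a reference tape that also controls finitely many real registers, whose values stay in $[-4,4]$. It can load $1$, add, subtract, halve, take absolute values, multiply by any $w_j$, and read a register whose value is exactly $0$ or $1$. A network simulates this device with constant slowdown. Its connection weights are rational or $\pm w_j$, and its only other irrational coefficient is one bias.

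*Proof:* The Turing machine is simulated in linear time as in [20]. Its reference tape is a stack whose initial base-four code is supplied by the bias, as in [2, proof of Theorem 5.2].

Store a register $v$ as the pair $\sigma(v/4),\sigma(-v/4)$. Each listed operation is one layer of neurons on such pairs. All operations are computed in parallel, and control bits $b$ select the desired results through neurons $\sigma(x+b-1)$. ∎

## IV. ENTROPY, KOLMOGOROV COMPLEXITY, AND REAL NUMBERS

Our first measure counts the distinguishable numbers that short calculations produce from the weights. It is an $\varepsilon$-capacity in the sense of Kolmogorov and Tikhomirov [11].

*Definition 4.1:* Let $V_g(w)$ be the set of values $P(w)$, where $P$ has total degree at most $g$ and coefficients in $\{0,1\}$. The *entropy* $H_w(g,N)$ is the binary logarithm of the largest size of a subset of $V_g(w)$ whose points are pairwise at least $2^{-N}$ apart.

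*Lemma 4.2:* If $\mathbb Q(w)$ has transcendence degree $K$, then $H_w(g,N)=O(g^{K+1})$, uniformly in $N$.

*Proof:* The field $\mathbb Q(w)$ is a finite extension of a rational function field $\mathbb Q(t_1,\dots,t_K)$, so it embeds in a ring of matrices over that field. Let $q\in\mathbb Z[t]$ be a common denominator of the matrices of the $w_j$. For $v\in V_g(w)$, the matrix of $q^gv$ has entries in $\mathbb Z[t]$ of degree $O(g)$, with coefficients of $O(g)$ bits. There are $2^{O(g^{K+1})}$ such matrices. ∎

Entropy is a finer measure than transcendence degree. Let $t_1=1$ and $t_{j+1}=2^{t_j}$, and consider the numbers $\sum_j a_j2^{-t_j}$ with $a_j\in\{0,1\}$. There are uncountably many, so they form tuples of arbitrarily large transcendence degree. Fix $c>1$, put $N=g^c$, and take the last $t_j\le2N$. Up to an error $2^{O(g)-2N}$, every element of $V_g(w)$ is a polynomial in $2^{-t_j}$ of degree at most $g$, with coefficients of $O(g\log g)$ bits. Hence all these tuples have $H_w(g,g^c)=O(g^3)$.

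Our second measure is the effective dimension of the point $w$ (see [13]).

*Definition 4.3:* Let $C_r(w)$ be the Kolmogorov complexity, without time bound, of $(\lfloor2^rw_1\rfloor,\dots,\lfloor2^rw_h\rfloor)$. The *rate* of $w$ is $\liminf_r C_r(w)/r$.

Almost every $h$-tuple has rate $h$. The base-four codes used in [2], applied to $h$ independent random sequences, have rate $h/2$ almost surely. The classes of [2] are closed under constant factors, so they do not distinguish between positive rates.

*Lemma 4.4:* Let $k\ge1$ be an integer, and let $w$ have rate greater than $k-1$. For every large $m$ there is a set $J$ of $k$ coordinates such that
$$|P(w_J)|\ge2^{-m^{k+2}\log^2m}$$
for every nonzero integer polynomial $P$ of degree at most $m$ in each variable, with coefficients at most $2^m$ in absolute value.

*Proof:* We use the grid argument that underlies entropy bounds for semialgebraic sets [24]. Note that $k\le h$. Suppose that, for infinitely many $m$, every $J$ has a polynomial $P_J$ that violates the bound. Fix an integer $c\ge\|w\|$, and put
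$$Z=\{x\in[-c,c]^h:\ |P_J(x_J)|\le2^{-m^{k+2}\log^2m}\text{ for all }J\}.$$
This compact set contains $w$. Let $r=m^{k+1}\log m$ and $\delta=2^{-(k+1)r}$.

We have $|P_J|\ge\delta^{km}$ outside a subset of $[-c,c]^k$ of measure $O(m\delta)$. This follows by induction on the number of variables: bound the leading coefficient in the last variable, and keep that variable at distance $\delta$ from the roots. So, for large $m$, the projection of $Z$ on $J$ has measure $O(m\delta)$.

Translate the grid of mesh $2^{-r}$ at random. The expected number of its projected points that lie in these projections is $O(m2^{-r})$. Hence for some translate, no face that fixes $k$ or more coordinates meets $Z$. Such translates form an open set. By the decidability of real algebra, a rational one can be computed from $m$ and the $P_J$.

Take a closed cell containing $w$, and a face of it of least dimension that meets $Z$. This face fixes at most $k-1$ coordinates, and its relative boundary misses $Z$. Its relative interior therefore contains a connected component of the intersection of $Z$ with its affine hull. That intersection has $m^{O(1)}$ components [14]. Thus the hull contains $m^{O(1)}$ faces of this kind, and they can be listed effectively.

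We can now describe the face by giving $m$ and the $P_J$ in $O(m^{k+1})$ bits, the hull in $(k-1)r+O(1)$ bits, and an index in $O(\log m)$ bits. The face locates $w$ within $2^{-r}$. So $C_r(w)\le(k-1)r+o(r)$ for infinitely many $r$, a contradiction. ∎

## V. SUBQUADRATIC SIMULATION OF NETWORKS WITH ARBITRARY WEIGHTS

This is our main theorem.

*Theorem 5.1:* There is an absolute integer constant $C$ with the following property. Let $k\ge1$ be an integer, and suppose that $H_w(g,g^{Ck})=O(g^k)$. Then every network over $w$ is simulated by a machine in time
$$O\big(T^{2-1/(2Ck)}\big).$$
The machine reads $O(T)$ digits of each coefficient and uses no other advice.

We first develop an arithmetic for the numbers produced by short runs. We then show how to summarize undecided branches, and finally give the algorithm.

### A. Arithmetic With Short Programs

A *program of depth $G$* is a product of $G$ matrices of bounded dimensions, with entries in $\{0,\pm1,\pm w_j\}$, that begins with a row and ends with a column. Its value may be extremely small because of cancellation. The next lemma finds the significant digits without paying for the leading zeros.

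*Lemma 5.2:* There is an absolute integer constant $c_0\geq1$ with the following property. Let $R\ge\max(G,\log N,H_w(G,N))$ be sufficiently large, and put $Q=R^{c_0}$. After preprocessing in time $\tilde O(QN)$, every program of depth $G$ and value $v$ has an associated number $\hat v$ with $|\hat v-v|\le2^{Q-N}$, such that:

a) In time $O(Q)$ one can test whether $\hat v=0$ and, if not, estimate $|\hat v|$ within a factor $3$.

b) For fixed $\varepsilon>0$ and any $p\le N$, the numbers $\hat v$ of $n$ programs can be computed in floating point, with relative error $2^{-p}$, in total time $\tilde O(R^\varepsilon(n+Q)(p+Q))$.

*Proof:* We construct sets $\mathcal M_t$ of at most $R$ monomials of degree at most $t$, for $t\le G$. Start with $\mathcal M_0=\{1\}$.

Given $\mathcal M_t$, list the distinct monomials obtained by multiplying its members by $1$ or by a variable. There are $n'=O(R)$ of them. Round their values at $w$ to within $2^{-N}/n'$, and apply Lemma 2.3 to the resulting vector, with $\beta=1+\log n'$. Let $r'$ be the number of $\lambda_i$ that exceed $2^{2-N}$. Let $\mathcal M_{t+1}$ consist of the monomials in positions $j_1,\dots,j_{r'}$.

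Consider a nonzero vector $b$ with entries in $\{0,\pm1\}$, supported on these positions. By triangularity, $b\cdot p_i\ne0$ for some $i\le r'$. By Lemma 2.3(3), the corresponding signed sum of rounded values exceeds $2^{1-N}$ in absolute value. The same sum of true values then exceeds $2^{-N}$. Thus the $2^{r'}$ subset sums of $\mathcal M_{t+1}$ are $2^{-N}$-separated points of $V_G(w)$, and $r'\le H_w(G,N)\le R$.

The tail of the decomposition after $r'$ terms has norm at most $2^{\mathrm{poly}(R)-N}$. Solving the triangular system therefore expresses each listed monomial as a rational combination of $\mathcal M_{t+1}$, with error $2^{\mathrm{poly}(R)-N}$. The coefficients have $\mathrm{poly}(R)$ bits and a common denominator.

With these tables we evaluate a program one matrix at a time, writing the entries after $t$ matrices as combinations of $\mathcal M_t$. Each layer adds $\mathrm{poly}(R)$ bits to the coefficients and multiplies the earlier errors by $O(1)$. There are $G\le R$ layers. So in time $\mathrm{poly}(R)$ we obtain
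$$\hat v=\frac{b\cdot a}{q_0},\qquad|\hat v-v|\le2^{\mathrm{poly}(R)-N}.$$
Here $a$ is the vector of values of $\mathcal M_G$ rounded to $N$ fractional bits, $q_0$ is a fixed positive integer of $\mathrm{poly}(R)$ bits, and $b$ is an integer vector with $\|b\|_1\le2^{\beta'-1}$ for a fixed $\beta'=\mathrm{poly}(R)$.

To finish the preprocessing, apply Lemma 2.3 to $a$ and $\beta'$. Store the resulting numbers $\lambda_i/q_0$ in floating point, and the ratios $\lambda_l/\lambda_i$ for $l\ge i$ in fixed point, all to $N+\mathrm{poly}(R)$ bits. If every $b\cdot p_i$ is zero, then $\hat v=0$. Otherwise, for the first $i$ with $b\cdot p_i\ne0$,
$$\hat v=\frac{\lambda_i}{q_0}\sum_{l\ge i}(b\cdot p_l)\frac{\lambda_l}{\lambda_i}.\tag{2}$$
The sum is within $1/2$ of the nonzero integer $b\cdot p_i$. This proves a).

For b), it suffices to compute the sums in (2) with absolute error $2^{-p-3}$. Each is the inner product of an integer vector with one fixed vector, namely the list of all the ratios, which has length at most $R^2$. The integers have at most $Q_1$ bits, where $R\le Q_1=\mathrm{poly}(R)$.

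Cut the first $p+O(Q_1)$ bits of each ratio into digits of $Q_1$ bits. Apart from shifts and carries, the task is now to multiply an $n\times R^2$ matrix by an $R^2\times O(1+p/Q_1)$ matrix. Apply Theorem 2.2 to tiles of side $m=R^{12}$, with $\varepsilon/12$ in place of $\varepsilon$. The cost is $\tilde O(R^\varepsilon(n+m)(p+mQ_1))$. A large enough $c_0$ absorbs all the polynomials. ∎

### B. Masks and Bases

Put the network in the form (1). Lemma 5.4 will provide a constant $\Gamma\ge1$ that depends only on $d$. We take $\eta$ to be a power of two with $\eta\le1/(12\Gamma)$.

Let $M$ be the least power of two above $(\kappa+1)(T+1)$. It suffices to compute $x_T$ within $2^{1-M}$. Set
$$C=4c_0,\qquad N=(d+4)M,\qquad g=\lceil N^{1/(Ck)}\rceil,\qquad G=2dg.$$
Since $N\le G^{Ck}$, the hypothesis of Theorem 5.1 lets us apply Lemma 5.2 with $R=\Theta(G^k)$. Then $Q=O(T^{1/4})$. We assume that $T$ is large, so that $Q\le M$.

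A *gate* is a pair $(t,j)$ with $1\le t\le T$ and $1\le j\le d$. Its *true value* is the $j$th coordinate of $z_t$. A *mask* $\pi$ labels each gate *positive*, *negative*, or *open*. It defines a linear, *provisional* trajectory
$$x_0^\pi=x_0,\qquad z_t^\pi=W_tx_{t-1}^\pi,\qquad x_t^\pi=S_tz_t^\pi,$$
where $S_t$ is diagonal, with $1$ at the positive gates and $0$ elsewhere. The mask is *$m$-accurate* if the positive and negative labels agree with the true signs, and every open gate has true value at most $2^{-m}$ in absolute value. The mask in which all gates are open is $0$-accurate.

*Lemma 5.3:* If $\pi$ is $m$-accurate, then $\|x_t-x_t^\pi\|\le2^{-m}$ and $\|z_t-z_t^\pi\|\le\eta2^{-m}$ for all $t$.

*Proof:* The first bound at time $t-1$ gives the second at time $t$. The error in a coordinate of $x_t$ is then at most $\eta2^{-m}$ at a positive gate, zero at a negative gate, and at most $2^{-m}$ at an open gate. ∎

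Divide the steps into $\lceil T/g\rceil$ consecutive *blocks* of length at most $g$. Let $\xi_i$ be the provisional state at the start of block $i$. The inputs and labels inside the block determine two matrices:

- the transition matrix $A_i$, with $\xi_{i+1}=A_i\xi_i$;
- the matrix $L_i$, whose rows express the provisional values of the open gates of the block as linear forms in $\xi_i$.

We append to $L_i$ the $d$ *dummy rows* of $\eta2^{-M}I$, so that it has rank $d$. Both matrices have norm at most $\eta$.

Consider a minor formed from rows of such matrices, possibly for two different masks, or from rows of a difference of two transition matrices of the block. It is a known power of two, at most $1$, times the value of a program of depth $G$. Indeed, after the scale factor of each row is removed, the minor is a signed sum of a bounded number of products of at most $d$ entries, and each entry has depth at most $g$. Products are concatenations, sums are block-diagonal combinations, and identity matrices fill the remaining depth. So Lemma 5.2 applies to all these minors, with absolute error at most $2^{-(d+3)M}$.

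*Lemma 5.4:* From the inputs and labels of a block one can deterministically select, in time $O(Q^2)$, an invertible matrix $B$ made of $d$ rows of $L$, such that
$$\|LB^{-1}\|\le\Gamma,\qquad|\det B|\ge2^{-dM-O(1)}.$$

*Proof:* Choose rows $\ell_1,\dots,\ell_d$ in turn. Let $D_a(\ell)$ be the minor on the rows $\ell_1,\dots,\ell_{a-1},\ell$ and the first $a$ columns. Let $\ell_a$ be the first row that maximizes the estimate of $|D_a(\ell)|$ given by Lemma 5.2(a). This takes $O(g)$ estimates in all.

The $a$th dummy row gives a minor equal to $\eta2^{-M}$ times the preceding pivot minor. By induction, the true maximum is at least $2^{-aM-O(1)}$, far above the absolute error. Hence $|D_a(\ell)|\le10|D_a(\ell_a)|$ for every row $\ell$.

Gaussian elimination gives $L=\Lambda U$, where $\Lambda$ has entries $D_a(\ell)/D_a(\ell_a)$. The selected rows of $\Lambda$ form a unit triangular matrix $\Lambda_0$. Thus $LB^{-1}=\Lambda\Lambda_0^{-1}$, whose norm is bounded in terms of $d$ alone. ∎

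We call $B_i$ the *basis* of block $i$, and put $y_i=B_i\xi_i$. These $d$ numbers control all the open gates of the block. If the mask is $m$-accurate and $m\le M$, then $\|2^my_i\|\le2$ by Lemma 5.3.

The matrix $B_i^{-1}$ may be enormous. The next lemma shows that updating $y_i$ is nevertheless numerically stable.

*Lemma 5.5:* Let $\pi'$ arise from $\pi$ by giving signs to some open gates, and mark its objects by primes. Then
$$E_i=B_i'B_i^{-1}\quad\text{and}\quad F_i=(A_i'-A_i)B_i^{-1}$$
have norm at most $2\Gamma$. Moreover, with $\Delta_i=\xi_i'-\xi_i$,
$$\Delta_1=0,\qquad\Delta_{i+1}=A_i'\Delta_i+F_iy_i,\qquad y_i'=B_i'\Delta_i+E_iy_i.\tag{3}$$

*Proof:* Run both masks through block $i$ from the same arbitrary vector $\xi$, and put $\gamma=\|L_i\xi\|\le\Gamma\|B_i\xi\|$. The difference $\delta_t$ of the two states starts at zero and satisfies
$$\delta_t=S_t'W_t\delta_{t-1}+(S_t'-S_t)\zeta_t,$$
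where $\zeta_t$ holds the gate values in the run of $\pi$. The last term involves only gates open in $\pi$, so its norm is at most $\gamma$. By induction, $\|\delta_t\|\le2\gamma$, and therefore $\|(A_i'-A_i)\xi\|\le2\gamma$.

A gate open in $\pi'$ was open in $\pi$, so its new value is at most $\gamma+2\eta\gamma$ in absolute value. The dummy rows do not change. Hence $\|B_i'\xi\|\le2\gamma$. Since $\xi$ is arbitrary, both norm bounds follow. Equations (3) follow by substituting $y_i=B_i\xi_i$. ∎

By Cramer's rule, the entries of $E_i$, $F_i$, and $L_iB_i^{-1}$ are bounded ratios of minors, with denominator $\det B_i$. Replacing the minors by their approximations from Lemma 5.2 changes these ratios by $O(2^{-3M})$. Consequently, for $p\le2M$ and known bases, any $n$ entries of these matrices, or of the $A_i$ and $B_i$, can be computed within $2^{-p}$ in total time
$$\tilde O\big(R^\varepsilon(n+Q)(p+Q)\big).\tag{4}$$

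### C. The Algorithm

*Proof of Theorem 5.1:* We construct masks $\pi_0,\dots,\pi_M$, where $\pi_m$ is $m$-accurate and all gates are open in $\pi_0$. *Round $m$* produces $\pi_{m+1}$ by closing some gates, that is, by giving them signs. We record the round in which each gate is closed and the last round in which each block changed. Earlier masks of a block can therefore be recovered.

Let $P_j=2^j+c_1(j+1)$, where $c_1$ is a large constant. The *data of level $j$* for $\pi_m$ are approximations of $A_i$, $B_i$, and $2^my_i$ within $2^{-P_j}$, for all blocks $i$. Given these data, the following procedure performs rounds $m,\dots,m+2^j-1$.

**REFINE$(m,j)$**

If $j=0$, examine in each block the approximation $\tilde y_i$ of $2^my_i$.

1. If $\|\tilde y_i\|\le4\eta$, leave the block unchanged.
2. Otherwise, use $L_iB_i^{-1}$ to compute, for each open gate, a number $\zeta$ within $\eta$ of $2^m$ times its provisional value. If $|\zeta|>2\eta$, close the gate with the sign of $\zeta$.

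If $j>0$, put $m'=m+2^{j-1}$.

3. Call REFINE$(m,j-1)$ on a rounded copy of the data.
4. For all blocks that changed, compute in one batch the matrices $A_i',B_i',E_i,F_i$ for the pair $\pi_m,\pi_{m'}$, within $2^{-P_j}$. For the other blocks, keep $A_i,B_i$ and use $E_i=I$, $F_i=0$.
5. Evaluate (3), scaled by $2^m$, and multiply the resulting vectors $2^my_i'$ by $2^{m'-m}$.
6. Round the results and call REFINE$(m',j-1)$.

*Correctness of a round.* In case 1, we have $\|2^my_i\|\le5\eta$. By Lemmas 5.3 and 5.4, every open gate of the block has true value at most $6\Gamma\eta2^{-m}\le2^{-m-1}$ in absolute value.

In case 2, a large $c_1$ makes the stated accuracy attainable. By Lemma 5.3, $\zeta$ is within $2\eta$ of $2^m$ times the true value. So every assigned sign is correct, and the gates left open have true value at most $4\eta2^{-m}\le2^{-m-1}$ in absolute value. Thus $\pi_{m+1}$ is $(m+1)$-accurate.

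Moreover, *case 2 always closes a gate*. Some coordinate of $2^my_i$ exceeds $3\eta$ in absolute value. A dummy row gives at most $\eta$, so this coordinate belongs to an open gate, and that gate has $|\zeta|>2\eta$.

*Correctness of the recursion.* After scaling by $2^m$, all quantities in (3) are bounded by constants, and $\|A_i'\|\le\eta$. The recurrence is contracting, so its errors do not accumulate over the blocks. Working with $P_j+O(1)$ bits, we obtain $2^my_i'$ within $O(2^{-P_j})$, with a constant independent of $c_1$. Since $P_j-P_{j-1}=2^{j-1}+c_1$, a large $c_1$ ensures that step 6 receives valid data of level $j-1$.

*Beginning and end.* For $\pi_0$, all $A_i$ vanish, so $y_1=B_1x_0$ and the other $y_i$ are zero. One batch of the form (4) gives the data of level $\log M$, and we call REFINE$(0,\log M)$. A final batch gives the matrices $A_i$ of $\pi_M$. Applying them in turn to $x_0$, with $M+O(1)$ bits, gives $x_T^{\pi_M}$ within $2^{-M}$. By Lemma 5.3, this is within $2^{1-M}$ of $x_T$.

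*Running time.* There are $dT$ gates, and each is closed at most once. So case 2 occurs at most $dT$ times, at a cost of $\tilde O(R^\varepsilon Q^2)$ each. Inspecting the blocks in all rounds costs $\tilde O(MT/g)$.

Now fix a level $j>0$. It has $M/2^j$ calls. Let $n_v$ be the number of changed blocks in step 4 of call $v$. Then
$$n_v\le\lceil T/g\rceil,\qquad\sum_vn_v\le dT.$$
By Lemma 5.4 and (4), call $v$, excluding its recursive calls, costs
$$\tilde O\Big(2^jT/g+n_vQ^2+R^\varepsilon(n_v+Q)(2^j+Q)\Big).$$
Use the first bound on $n_v$ for the term $n_v2^j$, and the second bound for the other terms containing $n_v$. The level costs
$$\tilde O\big(R^\varepsilon(T^2/g+TQ^2)\big).$$
There are $O(\log T)$ levels. The same bound covers the preprocessing and the first and last batches.

Take $\varepsilon=1/(3k)$, so that $R^\varepsilon=O(g^{1/3})$. Since $Q^2=O(T^{1/2})$ and $g=\Theta(T^{1/(Ck)})$, the total is
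$$\tilde O(T^2/g^{2/3})=O\big(T^{2-1/(2Ck)}\big).$$
Only $N+O(G)=O(T)$ digits of each coefficient are used. ∎

Lemma 4.2 shows that the theorem applies to every network, with $k=K+1$.

*Corollary 5.6:* Every network of degree at most $K$ is simulated by a machine in time $O(T^{2-1/(2C(K+1))})$. In particular, every network with $\nu$ neurons and arbitrary real weights is simulated in time $O(T^{2-1/(2C(\nu^2+1))})$.

## VI. KOLMOGOROV WEIGHTS AND SPEED-UP

We now show that every tuple of positive rate can be used for fast counting. The notation of Section V is no longer in force. Let $\tau(x)$ be the distance from $x$ to the nearest integer. We need a quantitative form of Kronecker's theorem, which we prove by the method of Bohr and Jessen [5].

*Lemma 6.1:* Let $0<\varepsilon<1/2$ and $U=\lceil D^2/\varepsilon^4\rceil$. Suppose that the reals $\xi_1,\dots,\xi_D$ satisfy $|\sum_e c_e\xi_e|\ge\delta>0$ for every nonzero integer vector $c$ with $\|c\|\le U$. Then for any reals $\gamma_1,\dots,\gamma_D$ there is $t\in[0,(2U+1)^D/\delta]$ with $\tau(t\xi_e-\gamma_e)\le\varepsilon$ for all $e$.

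*Proof:* Expand $\prod_e\cos^{2U}(\pi(t\xi_e-\gamma_e))$ into exponentials. The absolute values of the coefficients sum to $1$. The constant term is at least $(2U+1)^{-D}$, and every other frequency has absolute value at least $\delta$. So the mean over the interval is at least $(1-1/\pi)(2U+1)^{-D}$.

At any $t$ that violates the conclusion, the product is at most $\exp(-4U\varepsilon^2)$. By the choice of $U$, this is smaller than the mean. ∎

*Theorem 6.2:* Let $k\ge1$ be an integer, and let $w$ have rate greater than $k-1$. Then COUNT is accepted in time
$$2^{n/2+n/(2k+2)}s^{O(1)}$$
by a network whose connection weights are rational or $\pm w_j$, and whose only other irrational coefficient is one bias.

*Proof:* We program the device of Lemma 3.2. Round $s$ up to a power of two. All numerical parameters below depend only on $n$ and $s$. We may assume $n\ge2k+2$ and $0\le\theta\le2^n$.

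*1) A polynomial that contains the count.* Put $a=\lfloor n/(2k+2)\rfloor$ and $L=2^a$. Form $k+1$ groups of $a$ variables. The remaining, *outer* variables have $O(L^{k+1})$ assignments.

Fix a prime $p$ with $2^{n+2}<p<2^{n+3}$. As in [22], interpolate polynomials $f_1,\dots,f_a$ of degree less than $L$, with coefficients in $[0,p)$, such that $f_i(y)$ is congruent modulo $p$ to the $i$th bit of $y$ for $0\le y<L$. This takes time $L^3s^{O(1)}$.

By the theorems of Spira and Barrington [21], [3], one can in polynomial time write $\varphi$ as an entry of a product of $\ell=s^{O(1)}$ permutation matrices of order five, each depending on one variable. Write each matrix as an affine function of its variable. Substitute $f_i(Y_j)$ for the $i$th variable of group $j$, and sum over the outer assignments.

This defines an integer polynomial
$$\Psi(Y_0,\dots,Y_k)=\sum_e\Psi_eY^e$$
of degree less than $\ell L$ in each variable, with $\sum_e|\Psi_e|\le2^{\ell'}$ for some $\ell'=s^{O(1)}$. The number $\#\varphi$ of satisfying assignments obeys
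$$\frac{\#\varphi}{p}\equiv\sum_e\Psi_e\gamma_e\pmod1,\qquad\text{where }\ \gamma_e=\frac1p\sum_{y\in\{0,\dots,L-1\}^{k+1}}y^e.\tag{5}$$

*2) A multiplier that extracts the count.* Put $D=(\ell L)^{k+1}$ and $\varepsilon=2^{-\ell'}/(8p)$. Take $U$ as in Lemma 6.1, and let $b=1+\log U=s^{O(1)}$. Apply Lemma 4.4 with $m=b\ell L$, increased to a fixed constant if necessary, to obtain $J$. Put $\omega=(2^b,w_J)$.

A nontrivial combination $\sum_e c_e\omega^e$ with $\|c\|\le U$ is a polynomial in $w_J$ within the bounds of Lemma 4.4. This polynomial is nonzero because $U<2^b$. So Lemma 6.1 applies to the numbers $\omega^e$. It gives $t\ge0$, with an integer part of $L^{k+2}s^{O(1)}$ bits, such that $\tau(t\omega^e-\gamma_e)\le\varepsilon$ for all $e$.

Let $\Lambda=Ls^{O(1)}$ be large enough that $2^{-\Lambda}|\omega^e|\le\varepsilon$ for all $e$. Put $q=\lfloor2^\Lambda t\rfloor$ and $v=2^{-\Lambda}\Psi(\omega)$. By (5), and since $\#\varphi/p<1/4$,
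$$\Big|\tau(qv)-\frac{\#\varphi}{p}\Big|\le2\varepsilon2^{\ell'}=\frac1{4p}.\tag{6}$$

The record $(n,s,p,J,q)$ does not depend on the formula. Its length is at most $t_0(n,s)=2^{n/2+n/(2k+2)}s^c$ for a constant $c$. Write all the records on the reference tape, in order of $t_0$. Since $s$ is a power of two, only $O(\log^2t_0)$ records precede the required one. It is therefore found within the stated time.

*3) Computing $v$.* For each outer assignment, apply the $\ell$ matrices to $2^{-\Lambda}$ times a unit vector, and add the appropriate entry to an accumulator. Multiplication by $f_i(\omega_j)$ is done by Horner's rule. Multiplications by its coefficients and by $\omega_0=2^b$ use doublings and additions.

Applying the matrices takes $Ls^{O(1)}$ operations, a number independent of $\Lambda$. Each operation increases magnitudes by at most a constant factor. So a sufficiently large $\Lambda=Ls^{O(1)}$ also keeps these registers in $[-1,1]$. The total time for all outer assignments is $L^{k+2}s^{O(1)}$.

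*4) Computing $\tau(qv)$.* Since $x\equiv\pm\tau(x)\pmod1$, we have
$$\tau(x+y)+\tau(x-y)=\tau\big(\tau(x)+\tau(y)\big)+|\tau(x)-\tau(y)|.$$
On $[-1,1]$, the function $\tau(z)=\min(|z|,1-|z|)$ takes a constant number of register operations. Thus, from $\tau(v)$, $\tau(jv)$, and $\tau((j+1)v)$, we obtain $\tau(2jv)$, $\tau((2j+1)v)$, and $\tau((2j+2)v)$ in constant time. Following the bits of $q$, as in Montgomery's ladder [16], gives $\tau(qv)$ in time $L^{k+2}s^{O(1)}$.

*5) The answer.* Subtract from $\tau(qv)$ a dyadic number within $1/(8p)$ of $(\theta-1/2)/p$. By (6), the result is at least $1/(8p)$ if $\#\varphi\ge\theta$, and is negative otherwise. After $n+6$ applications of $z\mapsto\sigma(2z)$, it is exactly $1$ or $0$.

Finally, $L^{k+2}\le2^{n/2+n/(2k+2)}$, which gives the time bound. ∎

## VII. THE SPEED HIERARCHY THEOREM

Let $e_K$ be the infimum of the exponents $\alpha$ such that every network of degree at most $K$ is simulated by a machine in time $O(T^\alpha)$.

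*Theorem 7.1:* Under the Formula Hypothesis, for every $K\ge1$,
$$2-\frac2{K+2}\ \le\ e_K\ \le\ 2-\frac1{2C(K+1)}.$$
The upper bound holds unconditionally.

*Proof:* The upper bound is Corollary 5.6. For the lower bound, apply Theorem 6.2 with $k=K$ to a $K$-tuple of rate $K$. A simulation with exponent $\alpha$ then decides COUNT in time $2^{\alpha n(K+2)/(2K+2)}s^{O(1)}$. The hypothesis forces $\alpha\ge(2K+2)/(K+2)$. ∎

Because Corollary 5.6 has no exceptional weights, it also gives lower bounds against entire classes of networks.

*Theorem 7.2 (Hierarchy Theorem):* Assume the Formula Hypothesis. Let $K\ge0$ and $k=8C(K+1)$, and let $w$ be any tuple of rate greater than $k-1$. Then there is a language with the following two properties.

1. It is accepted in linear time by a network whose connection weights are rational or $\pm w_j$.
2. No network of degree at most $K$ accepts it in time $O(\ell^{1+1/k})$ on inputs of length $\ell$, whatever its size and its biases.

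*Proof:* Pad each instance of COUNT to a length $\ell=2^{n/2+n/(2k+2)}s^{O(1)}$ that bounds the running time in Theorem 6.2. The padded language satisfies 1).

Suppose that 2) fails. By Corollary 5.6, a machine with reference tapes then accepts the language in time $O(\ell^{(1+1/k)(2-4/k)})$. It therefore decides COUNT in time $2^{\alpha n}s^{O(1)}$, where
$$\alpha=\Big(1+\frac1{k+1}\Big)\Big(1+\frac1k\Big)\Big(1-\frac2k\Big)<1.$$
This contradicts the hypothesis. ∎

We may take $w$ to be a random $k$-tuple, so that the network in 1) has degree at most $k$. Also, a network with $\nu$ neurons has degree at most $\nu^2$. This gives the following.

*Corollary 7.3:* Assume the Formula Hypothesis. The classes of languages accepted in linear time by networks of degree at most $K$, for $K=0,1,2,\dots$, form an infinite hierarchy. Moreover, for every $\nu$ there are $\varepsilon>0$ and a language, accepted by some network in linear time, that no network with $\nu$ neurons accepts in time $O(\ell^{1+\varepsilon})$, for any choice of real weights.

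In summary, once a digital machine has the digits of the weights, every network's advantage over it is strictly less than quadratic. Under the Formula Hypothesis, that advantage approaches quadratic as the Kolmogorov rate of the weights grows. Under the same hypothesis, mixing all the weights into one number, as in [2], must in general cost a polynomial slowdown. We have not optimized $C$, and we do not determine the exact exponent for a given tuple of weights.
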